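# Adaptive Averaging with Short News Items: The Optimal Recovery Time of Linear Newscast Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systematic averaging lets the agents of a newscast network follow the mean of changing data, but its news items grow with the required accuracy. We ask whether they have to. We consider synchronous linear algorithms with fading memory, in which all agents use the same coefficients, items consist of $k$ numbers, and the coefficients repeat every $\ell$ cycles. Each of $n$ agents reads $c$ items per cycle, with $c$ fixed. For a target error $\varepsilon\to0$ with $n\varepsilon^2\to\infty$, put $d=\log_{1+c}(1/\varepsilon^2)$. We show that the optimal time to recover from the loss of half the agents has order $d$ if $k\ell\ge d$, and order $d^2/k$ if $k\ell\le\alpha d$ for a fixed $\alpha<1$. If $k\ell=o(d)$, it is
$$(1+o(1))\,\frac{\ln^2(1/\varepsilon)}{k\ln(1+c)}.$$
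This time is attained by a new algorithm, lattice averaging, which needs no cycle counter and works with one number per item.

## 1 Introduction

The data in a peer-to-peer network change while they are being analyzed, because nodes update their records and leave without notice. Kowalczyk, Jelasity and Eiben [1] reduced several data mining tasks in such networks to finding means in the newscast model of computation. Their basic averaging (BA) sends one number per news item but cannot react to changes. Their systematic averaging (SA) does react, as they demonstrated by shutting down half of the agents. For this it sends one estimate for each level of averaging, so error $\varepsilon$ costs on the order of $\log(1/\varepsilon)$ numbers for every statistic that is maintained.

In this paper we ask how much of this cost is necessary. Can an adaptive algorithm use items as short as those of BA, and how quickly can it then react? We study linear algorithms, as all the averaging algorithms in [1] are linear.

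Related communication models suggest three approaches.

- One can restart the computation in epochs [2]. This requires a shared counter.
- One can pull each estimate slightly towards the agent's own value [3]. Then a small error comes with a slow reaction.
- One can cascade several such filters [4] and accelerate them with extra stored values [5]. Each stage adds a number to the message.

On fixed graphs much more is possible [6], but newscast agents have no fixed neighbors. We will show that without a counter, every linear design with a state of fixed size needs a power of $1/\varepsilon$ cycles to recover. Our algorithm needs about $\ln^2(1/\varepsilon)/\ln(1+c)$ cycles with one number per item, and both this order and this constant are optimal. Moreover, a shared counter does not improve the order until it is almost long enough to time a complete averaging run.

Several of our tools come from other fields. The idea that a long feedback filter of bounded norm can buy very high accuracy is known from sigma-delta quantization [7]. Our filter is a normalized lattice [8]. The lower bound adapts Bode's integral, as used for feedback over noisy channels [9, 10], and uses a polynomial inequality from nonlinear Fourier analysis [11]. To our knowledge, the resulting averaging algorithm and the trade-off are new.

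Section 2 describes the model and states the main theorem. Section 3 presents lattice averaging, and Section 4 proves the lower bounds. Section 5 applies the algorithm to Naive Bayes, and Section 6 concludes.

## 2 Adaptivity in the Newscast Model

### 2.1 Specification of the Model

We use the idealized model analyzed in [1]. In cycle $t$, agent $i$ holds a value $a_i(t)$ and an estimate $y_i(t)$ of the mean, and publishes a news item $x_i(t)\in\mathbb R^k$. For every agent the news agency draws $c\ge1$ of these items, uniformly and with replacement, and delivers them in the next cycle. The draws are independent of each other and of the past. We write $u_i(t)$ for the average of the items of cycle $t$ drawn for agent $i$.

A bar denotes the average over the agents present. For random numbers $v_i$ attached to these agents we put $\|v\|=(E\,\overline{v^2})^{1/2}$.

The *sampling error* is $\xi_i(t)=u_i(t)-\bar x(t)$. Given the past, the $\xi_i(t)$ are independent and centered, and their covariance is $1/c$ times the empirical covariance of the items of cycle $t$. In particular, sampling errors of different agents or different cycles are uncorrelated.

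A *linear algorithm with item length $k$ and period $\ell$* has the form
$$
\begin{aligned}
x_i(t)&=\sum_{s\ge0}G_{t,s}\,a_i(t-s)+\sum_{s\ge1}F_{t,s}\,u_i(t-s),\\
y_i(t)&=\sum_{s\ge0}D_{t,s}\,a_i(t-s)+\sum_{s\ge1}K_{t,s}\,u_i(t-s).
\end{aligned}\tag{1}
$$
The coefficients are real matrices, common to all agents, absolutely summable in $s$ and $\ell$-periodic in $t$. They may depend on $n$, $c$ and $\varepsilon$. Thus the agents have unlimited storage and share a counter modulo $\ell$. For $\ell=1$ they have no counter.

### 2.2 Recovery Time

We measure adaptivity by the shutdown experiment of [1]. Let $n$ be even, let half of the agents hold 0, and let the others hold 1. A *steady state* is a run of (1) on these data over all $t\in\mathbb Z$, in which the first and second moments of the items of cycle $t$ are finite and $\ell$-periodic in $t$. From some cycle $t_0$ on, the agents holding 1 are removed.

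An algorithm has *error $\varepsilon$ and recovery time $\tau$* if it has a steady state such that, for every $t_0$,
$$\|y(t)-\tfrac12\|\le\varepsilon\quad(t<t_0),\qquad\|y(t)\|\le\varepsilon\quad(t\ge t_0+\tau).$$
Let $\tau^*$ be the least recovery time of a linear algorithm with error $\varepsilon$, item length at most $k$ and period at most $\ell$. Throughout, $L=\ln(1/\varepsilon)$ and $d=2L/\ln(1+c)$.

**Theorem 1.** *Fix $c$, let $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, and allow $k$ and $\ell$ to depend on $\varepsilon$.*

*(a) If $k\ell\ge d$, then $(1-o(1))\,d\le\tau^*\le3\lceil d\rceil$.*

*(b) If $k\ell\le\alpha d$ for a fixed $\alpha<1$, then*
$$\big((1-\alpha)^2-o(1)\big)\frac{L^2}{k\ln(1+c)}\le\tau^*\le O\!\left(\frac{L^2}{k}\right).$$

*(c) If $k\ell=o(d)$, then $\tau^*=(1+o(1))\dfrac{L^2}{k\ln(1+c)}$.*

*The upper bounds in (b) and (c) are attained with period 1.*

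The lower bounds use only this one experiment. The algorithms behind the upper bounds work for arbitrary data.

### 2.3 An Example: Restarts and Pipelines

The upper bound in (a) combines the ideas of [1] and [2]. Consider the step that replaces $x_i$ by
$$\frac{x_i+cu_i}{1+c}=\bar x+\frac{x_i-\bar x}{1+c}+\frac{c\,\xi_i}{1+c}.$$
If the items have empirical variance $V$, the expected variance after the step is at most $V/(1+c)$. The mean moves by a centered amount with variance $cV/((1+c)^2n)$. Starting from data with variance $\sigma^2$, the mean squared error after $j$ steps is therefore at most $\sigma^2(1+c)^{-j}+\sigma^2/n$.

Start such a computation every $\ell$ cycles, run each for $k\ell$ steps, and output the latest finished result. Only $k$ computations are active at a time, so items have length $k$. If $k\ell\ge d$ and $n\varepsilon^2\ge1$, the error is at most $\varepsilon$ and the recovery time is at most $(k+1)\ell$. After decreasing $\ell$ to $\min(\ell,\lceil d\rceil)$ and then $k$ to $\lceil d/\ell\rceil$, this is at most $3\lceil d\rceil$. For $\ell=1$ the algorithm is essentially SA.

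## 3 Tracking the Mean with Short Items

### 3.1 Lattice Averaging

In lattice averaging (LA), an agent publishes its own value plus a filtered version of the news. The filter passes constant signals almost unchanged, so the mean accumulates in the network and is strongly amplified. Sampling errors are uncorrelated in time, so their effect on the spread of the items depends only on the sum of the squared filter coefficients. We keep this sum below $c$. The items then have a huge mean and an ordinary spread, and scaling them down gives an accurate estimate.

Fix an integer $N\ge1$ and $0<\delta\le\frac12$. Define $\Gamma$, $\beta>0$ and $r$ by
$$\Gamma=1+(1-\delta)^2c=\cosh^{2N}\beta,\qquad r=e^{-\delta\beta}.$$
Starting from $p_0=0$ and $q_0=1$, define polynomials
$$q_{j+1}=q_j\cosh\beta+zp_j\sinh\beta,\qquad p_{j+1}=q_j\sinh\beta+zp_j\cosh\beta,\tag{2}$$
and put $p=p_N$, $q=q_N$. Both have nonnegative coefficients and degree below $N$. We have $q(0)=\sqrt\Gamma$ and $p(1)=\sinh N\beta$. Since $|q_{j+1}|^2-|p_{j+1}|^2=|q_j|^2-|z|^2|p_j|^2$,
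$$|q(z)|^2\ge1+|p(z)|^2\qquad(|z|\le1).\tag{3}$$

We read $z$ as a delay of one cycle, so that power series act as filters. Let
$$F(z)=1-\frac{q(0)}{q(rz)},\qquad T(z)=\frac{z\,p(rz)}{p(r)},\qquad K=(1-F)T.$$
One *stage* of LA, with input $b_i$, publishes $x_i=b_i+Fu_i$ and outputs $y_i=Ku_i$. For $k=1$ the input is the agent's value. For larger $k$ we use one stage per coordinate of the item, and each stage takes the agent's output from the preceding stage as its input. This is an algorithm of the form (1) with period 1.

A stage can be implemented with $N$ registers. With `cs` $=1/\cosh\beta$ and `sn` $=\tanh\beta$, it reads:

```
NewsItem newsUpdate(news[]) {
    if (news[] is not empty) {
        w = mean of news[];
        for (j = N-1; j >= 0; j--) {     // R[0] is always 0
            R[j+1] = r*(sn*w + cs*R[j]);
            w = cs*w - sn*R[j];
        }
    }
    output = q(0)*R[N]/(r*p(r));
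    return input + sn*(sum of R[j]/cs^(N-j) over j = 1..N-1);
}
```

To check the code, put $Q_j=q_j(rz)u/q(rz)$ and $R_j=rz\,p_j(rz)u/q(rz)$. Then (2) becomes
$$Q_j=\mathrm{cs}\,Q_{j+1}-\mathrm{sn}\,R_j,\qquad R_{j+1}=rz(\mathrm{sn}\,Q_{j+1}+\mathrm{cs}\,R_j).$$
This is the loop, with `w` running from $Q_N=u$ down to $Q_0$. Unrolling the first relation gives $(1-F)u=q(0)Q_0=u-\mathrm{sn}\sum_jR_j/\mathrm{cs}^{N-j}$, and the output is $Ku$. Since $\mathrm{cs}^2+\mathrm{sn}^2=1$, the loop consists of plane rotations, with the stored results damped by $r$.

### 3.2 Accuracy

The coefficients of $T$ are nonnegative and sum to 1, so $T$ is a weighted average over the last $N$ cycles. Let $\|\cdot\|_2$ denote the Euclidean norm of a coefficient sequence. By (3), Parseval's identity and $F(0)=0$,
$$\|F\|_2^2\le\Gamma-1=(1-\delta)^2c,\qquad\|K\|_2\le\frac{\sqrt\Gamma}{p(r)}=\sqrt c\,\delta\kappa,\qquad\text{where }\kappa=\frac{\sqrt{\Gamma/c}}{\delta\,p(r)}.\tag{4}$$
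We assume $\kappa\le\frac12$. Agents may leave according to any schedule fixed in advance, as long as at least $n_0$ remain. All signals are zero before the start.

**Lemma 1.** *Start a stage with zero registers. Suppose that its inputs $b_i(t)$ are square-integrable, are determined before the draws of cycle $t$, and satisfy $\|b(t)-\bar b(t)\|\le\sigma$ for all $t$. Then in every cycle*
$$\|x-\bar x\|\le\frac\sigma\delta,\qquad\|y-\bar y\|\le\kappa\sigma,\qquad\|\bar y-T\bar b\|\le\frac{\sigma}{\delta\sqrt{n_0}}.$$
*The same bounds hold if the stage is run with $r$ replaced by 1.*

**Proof.** Suppose the first bound holds before cycle $t$. Then all earlier sampling errors have variance at most $\sigma^2/(c\delta^2)$. They are uncorrelated, so (4) gives $\|F\xi_i(t)\|\le(1-\delta)\sigma/\delta$. In $x_i=b_i+F\bar x+F\xi_i$ the middle term is common to all agents. Hence $\|x(t)-\bar x(t)\|\le\sigma+(1-\delta)\sigma/\delta=\sigma/\delta$, which completes the induction.

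Let $w(t)$ be the average of $F\xi_i(t)$ over the agents present in cycle $t$. Different agents contribute uncorrelated terms, so $\|w(t)\|\le(1-\delta)\sigma/(\delta\sqrt{n_0})$. Averaging the items gives $(1-F)\bar x=\bar b+w$, and therefore
$$y_i=K\bar x+K\xi_i=T\bar b+Tw+K\xi_i.\tag{5}$$
By (4), the last term has norm at most $\kappa\sigma$, and its average over the agents has norm at most $\kappa\sigma/\sqrt{n_0}$. The term $Tw$ is a convex combination of values of $w$. The other two bounds follow. Replacing $r$ by 1 preserves (4) and can only decrease $\kappa$. ∎

**Theorem 2.** *Run LA with $k$ stages from cycle 0. Let the values change according to any schedule fixed in advance, with empirical standard deviation at most $\sigma$ in every cycle.*

*(i) If the registers start at zero, then for all $t$,*
$$\|y(t)-(T^k\bar a)(t)\|\le\sigma\kappa^k+\frac{2\sigma}{\delta\sqrt{n_0}}.$$

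*(ii) Suppose instead that each agent starts with arbitrary registers, independent of the later draws, whose Euclidean norm has mean square at most $B^2$. This changes $y(t)$ by at most $2\sqrt\Gamma\,B\,(2/\delta)^k\,r^{\,t-kN}$ in norm.*

**Proof.** (i) By Lemma 1, the input of stage $j$ has spread at most $\sigma\kappa^{j-1}$. This stage adds an error of at most $\sigma\kappa^{j-1}/(\delta\sqrt{n_0})$ to the mean, and later applications of $T$ do not enlarge it. Sum over $j$ and add the final spread $\sigma\kappa^k$.

(ii) By linearity we may take all values to be zero. Divide every quantity of cycle $t$ by $r^t$. The rescaled stages run with $r$ replaced by 1, except that each output is multiplied by $J=p(1)/(rp(r))$. We have $1\le J\le r^{-N}$.

Rotations do not increase the norm of the part of the registers that stems from their initial content. The coefficient vector in the `return` line has squared norm $\cosh^{2N-2}\beta-1\le\Gamma$. So this part acts as an extra input of norm at most $\sqrt\Gamma B$. Before multiplication by $J$, it also adds at most $\sqrt\Gamma B/p(1)$ directly to the output. Here $p(1)\ge1$, because $\kappa\le\frac12$.

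Let $\mu_j$ be the supremum over time of the norm of the rescaled output of stage $j$, with $\mu_0=0$. Then (5) gives
$$\mu_j\le J\Big(1+\frac{1-\delta}{\delta}+\kappa+1\Big)(\mu_{j-1}+\sqrt\Gamma B)\le\frac{2J}{\delta}(\mu_{j-1}+\sqrt\Gamma B).$$
Hence $\mu_k\le2\sqrt\Gamma B(2J/\delta)^k$, as claimed. ∎

These estimates also provide a steady state. Since $1/(1-F)$ is a polynomial and $(1-F)\bar x=\bar b+w$, constant data give items of bounded norm. The damping then bounds the registers. The same identity in the rescaled system shows that the items, too, forget the initial registers at rate $r$. So runs that use the same draws and start earlier and earlier converge in mean square. The limit is a stationary solution of (1), and bound (i) passes to it.

### 3.3 Choice of Parameters

Take
$$N=\left\lceil\frac{(L/k+\ln(10/\delta))^2}{(1-\delta)^2\ln\Gamma}\right\rceil.\tag{6}$$
From $\ln\cosh\beta\le\beta^2/2$ we get $N\beta\ge\sqrt{N\ln\Gamma}$, so $(1-\delta)N\beta\ge L/k+\ln(10/\delta)$. Also $p(r)\ge r^N\sinh N\beta\ge e^{(1-\delta)N\beta}/3$ and $\Gamma/c\le2$. Together these give $\kappa\le\varepsilon^{1/k}/2$.

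In the shutdown experiment $\sigma\le\frac12$ and $n_0=n/2$, and $T^k$ looks back at most $kN$ cycles. If $n\varepsilon^2\ge4/\delta^2$, Theorem 2(i) therefore gives error $\varepsilon$ with recovery time
$$kN\le k+\frac{(L+k\ln(10/\delta))^2}{(1-\delta)^2\,k\ln(1+(1-\delta)^2c)}.$$
Taking $\delta=\frac12$ proves the upper bound in Theorem 1(b). Taking $\delta$ fixed but arbitrarily small proves the upper bound in (c).

LA also recovers from corrupted registers and from the arrival of agents with empty ones. Indeed, $r^{kN/\delta}\le\varepsilon(\delta/10)^k$. For fixed $\delta$, Theorem 2(ii) thus shows that register contents bounded by a fixed power of $1/\varepsilon$ are forgotten, up to error $\varepsilon$, in $O(kN)$ cycles.

Short items need not cost any accuracy. On constant data with variance $\sigma^2$, BA and SA have mean squared error at least $\sigma^2/(cn)$, which arises in their first averaging step. LA does better with a single number.

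**Proposition 1.** *Fix $c$, and use (6) with $k=1$, $\delta=(\ln n)^{-1/4}$ and $\varepsilon=1/(\sqrt n\ln n)$, so that $N=(1+o(1))\ln^2n/(4\ln(1+c))$. In the setting of Theorem 2(i), suppose that throughout cycles $t-N,\dots,t$ the network consists of the same $n$ agents with unchanged values. Then $\|y(t)-\bar a(t)\|^2=o(\sigma^2/n)$.*

**Proof.** Let $\bar\xi$ be the average sampling error of these $n$ agents. In the given cycles $w=F\bar\xi$, so at time $t$ equation (5) becomes
$$y_i-\bar a=T\bar\xi+K(\xi_i-\bar\xi).$$
The second term has norm at most $\kappa\sigma=o(\sigma/\sqrt n)$. The first has norm at most $\|T\|_2\,\sigma/(\delta\sqrt{cn})$.

Since $q$ has no zeros in the unit disc, the mean of $\ln|q|^2$ over the circle $|z|=r$ is $\ln\Gamma$. By (3), the inequality $|p(z)|^2\ge p(r)$ holds on at most a fraction $\ln\Gamma/\ln p(r)$ of that circle. As $|T|\le1$ on the unit circle and $p(r)\ge\sqrt n$,
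$$\|T\|_2^2\le\frac{\ln\Gamma}{\ln p(r)}+\frac1{p(r)}=O\Big(\frac1{\ln n}\Big)=o(\delta^2).\qquad∎$$

## 4 Limits of Linear Algorithms

Consider any linear algorithm with error $\varepsilon\le1/12$ and recovery time $\tau$. We take $t_0=0$ and put $c'=cn/(n-1)$. The steady state will bound the size of the coefficients, and this will limit the speed of the response.

### 4.1 The Response to a Shutdown

**Lemma 2.** *There are $\ell$-periodic dimensions $k_t\le k$, vectors $h_t\in\mathbb R^{k_t}$, matrices $\tilde F_{t,s}$ and row vectors $\tilde K_{t,s}$ with*
$$h_th_t^\top+\sum_{s\ge1}\tilde F_{t,s}\tilde F_{t,s}^\top=c'I,\qquad\sum_{s\ge1}|\tilde K_{t,s}|^2\le\varepsilon^2,\tag{7}$$
*such that the following holds. Put $v_t=0$ for $t<0$, and for $t\ge0$ put*
$$v_t=h_t+\sum_{s\ge1}\tilde F_{t,s}v_{t-s},\qquad S_t=2\sum_{s\ge1}\tilde K_{t,s}v_{t-s}.\tag{8}$$
*Then $|S_t-1|\le6\varepsilon$ for all $t\ge\tau$.*

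**Proof.** Put $g_t=\sum_sG_{t,s}$ and $D_t=\sum_sD_{t,s}$. In the steady state,
$$x_i(t)-\bar x(t)=g_t(a_i-\tfrac12)+\sum_sF_{t,s}(\xi_i-\bar\xi)(t-s),$$
and similarly for $y$. Let $\Sigma_t$ be the expected empirical covariance of the items of cycle $t$. The terms on the right are uncorrelated, and $(\xi_i-\bar\xi)(t)$ has covariance $\Sigma_t/c'$. Hence
$$\Sigma_t=\tfrac14g_tg_t^\top+\frac1{c'}\sum_sF_{t,s}\Sigma_{t-s}F_{t,s}^\top,\qquad\tfrac14D_t^2+\frac1{c'}\sum_sK_{t,s}\Sigma_{t-s}K_{t,s}^\top\le\varepsilon^2.$$

Write $\Sigma_t=c'W_tW_t^\top$, where $W_t$ is periodic and has $k_t$ independent columns. The first identity shows that $g_t$ and the columns of $F_{t,s}W_{t-s}$ lie in the range of $W_t$. We may therefore define the new coefficients by
$$W_th_t=g_t/2,\qquad W_t\tilde F_{t,s}=F_{t,s}W_{t-s},\qquad\tilde K_{t,s}=K_{t,s}W_{t-s}.$$
This gives (7), and we also have $|D_t|\le2\varepsilon$.

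Now take expectations in (1), using $Eu_i=E\bar x$. The survivors have always held 0, whereas the steady state has mean value $\frac12$. By induction on $t$, the shutdown lowers $E\bar x(t)$ by $W_tv_t$ relative to the steady state. It therefore lowers $E\bar y(t)$ by $(D_t+S_t)/2$ for $t\ge0$. For $t\ge\tau$ this amount must be within $2\varepsilon$ of $\frac12$, and the claim follows. ∎

Let $Z_t=1+\sum_{s<t}|v_s|^2$. By (7), the block row $(h_t,\tilde F_{t,1},\tilde F_{t,2},\dots)$ has operator norm at most $\sqrt{c'}$. So $|v_t|^2\le c'Z_t$, which gives $Z_t\le(1+c')^t$ and
$$|S_t|\le2\varepsilon(1+c')^{t/2}.\tag{9}$$
Setting $t=\tau$ proves the lower bound in Theorem 1(a).

### 4.2 A Polynomial Inequality

Let $\langle\cdot\rangle_\rho$ denote the mean over the circle $|z|=\rho$. The next lemma combines the $\ell^1$ estimate and the Plancherel identity for the nonlinear Fourier transform [11, Lectures 1 and 2]. We include the short proof by Schur's algorithm. The polynomial $p$ of Section 3.1 attains equality, which explains its role in LA.

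**Lemma 3.** *Let $f$ be a real polynomial of degree below $N$, and define $\theta\ge0$ by $2N\ln\cosh\theta=\langle\ln(1+|f|^2)\rangle_1$. Then $|f|\le\sinh N\theta$ on the unit circle.*

**Proof.** By the Fejér–Riesz theorem there is a real polynomial $\phi$ of degree below $N$, without zeros in the closed unit disc, with $\phi(0)>0$ and $|\phi|^2=1+|f|^2$ on the circle. As $\ln|\phi|$ is harmonic, $\phi(0)=\cosh^N\theta$. We show by induction on $N$ that there are $\theta_1,\dots,\theta_N\ge0$ with
$$\phi(0)=\prod_j\cosh\theta_j,\qquad|\phi|+|f|\le e^{\sum_j\theta_j}\ \text{ on the circle}.$$

For $N=1$ this is clear. For $N>1$, the maximum principle gives $|f/\phi|<1$ on the closed disc. Let $\tanh\gamma=f(0)/\phi(0)$ and set
$$\phi_1=\phi\cosh\gamma-f\sinh\gamma,\qquad zf_1=f\cosh\gamma-\phi\sinh\gamma.$$
Then $f_1$ is a polynomial of degree below $N-1$, and $|\phi_1|^2=1+|f_1|^2$ on the circle. The polynomial $\phi_1$ has no zeros in the closed disc, and $\phi_1(0)=\phi(0)/\cosh\gamma$. Comparing coefficients of $z^{N-1}$ in $|\phi_1|^2=1+|f_1|^2$ shows that $\phi_1$ also has degree below $N-1$. Inverting the two relations gives $|\phi|+|f|\le e^{|\gamma|}(|\phi_1|+|f_1|)$, which completes the induction.

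Since $\ln\cosh$ is convex and increasing on $[0,\infty)$, we have $\sum_j\theta_j\le N\theta$. Finally, $|\phi|+|f|=\exp(\operatorname{arsinh}|f|)$ on the circle. ∎

### 4.3 The Main Lower Bound

**Theorem 3.** *Put $C=k\ell\ln(1+c')$. Every linear algorithm with item length $k$, period $\ell$, error $\varepsilon\le1/12$ and recovery time $\tau$ satisfies*
$$\ln\frac1\varepsilon\le\sqrt{NC}+\frac C2+\frac32\ln N+5,\qquad\text{where }N=\max(2,\lceil\tau/\ell\rceil).$$

**Proof.** We first group the cycles into periods. Let $V_b=(v_{b\ell},\dots,v_{b\ell+\ell-1})$ and $h=(h_0,\dots,h_{\ell-1})$. These vectors have dimension $m\le k\ell$, and $m\ge1$ because $S_\tau\neq0$. Then (8) reads
$$V_b=h+\sum_{s\ge0}\mathbf F_sV_{b-s},\qquad S_{b\ell}=2\sum_{s\ge1}\mathbf K_sV_{b-s},$$
where $\mathbf F_0$ is strictly lower triangular. By (7),
$$|h|^2+\sum_s\operatorname{tr}\mathbf F_s\mathbf F_s^\top=c'm,\qquad\sum_s|\mathbf K_s|^2\le\varepsilon^2.$$
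Put $A(z)=I-\sum_s\mathbf F_sz^s$ and $\mathbf K(z)=\sum_s\mathbf K_sz^s$. Then $\det A(0)=1$, and
$$\Phi(z):=(1-z)\sum_{b\ge0}S_{b\ell}z^b=2\,\mathbf K(z)A(z)^{-1}h$$
as power series. The series $\Phi$, $\mathbf K$ and $A$ have bounded coefficients. After multiplying by $\det A$, we see that the identity holds at every point of the open unit disc where $\det A\ne0$.

Next we bound the amplification $|A^{-1}h|$ on the circle of radius $\rho=1-1/N$. By Parseval's identity and $\operatorname{tr}\mathbf F_0=0$,
$$\big\langle\operatorname{tr}(AA^*+hh^\top)\big\rangle_\rho\le(1+c')m.$$
The inequality of arithmetic and geometric means, applied to the eigenvalues, and the concavity of the logarithm give
$$\big\langle\ln\det(AA^*+hh^\top)\big\rangle_\rho\le m\ln(1+c')\le C.$$
Except at finitely many points, this determinant equals $|\det A|^2(1+|A^{-1}h|^2)$. Jensen's formula gives $\langle\ln|\det A|\rangle_\rho\ge\ln|\det A(0)|=0$. Hence
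$$\big\langle\ln(1+|A^{-1}h|^2)\big\rangle_\rho\le C.\tag{10}$$

Fast recovery makes $\Phi$ close to a polynomial of low degree. Let
$$P(z)=(1-z)\sum_{b<N}S_{b\ell}z^b+z^N.$$
Then $P(0)=S_0=0$, $P(1)=1$, and $\Phi-P=(1-z)\sum_{b\ge N}(S_{b\ell}-1)z^b$. On $|z|=\rho$, Lemma 2 gives $|\Phi-P|\le12\varepsilon N$, and the Cauchy–Schwarz inequality gives $|\mathbf K|\le\varepsilon\sqrt N$. On this circle, therefore,
$$|P|^2\le\big(2\varepsilon\sqrt N\,|A^{-1}h|+12\varepsilon N\big)^2\le169\,\varepsilon^2N^2\,(1+|A^{-1}h|^2).$$

Put $\lambda=13\varepsilon N^{3/2}$ and $f(z)=P(\rho z)/(\lambda z)$, a real polynomial of degree below $N$. The last inequality and (10) give
$$\langle\ln(1+|f|^2)\rangle_1\le C+1/N.$$
So Lemma 3 applies with $\ln\cosh\theta\le(C+1/N)/(2N)$. Since $\operatorname{arcosh}e^x=x+\ln(1+\sqrt{1-e^{-2x}})\le x+\sqrt{2x}$, we obtain
$$N\theta\le C/2+\sqrt{NC}+5/4.$$

Finally, $f(1/\rho)=\rho/\lambda$. The maximum principle for $z^{N-1}f(1/z)$ gives $|f(1/\rho)|\le\rho^{1-N}\sinh N\theta$. As $\rho^{-N}\le4$, it follows that $1/\lambda\le2e^{N\theta}$. Take logarithms and use $\ln26+5/4<5$. ∎

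**Proof of the lower bounds in Theorem 1(b) and (c).** Consider an algorithm with actual period $\ell'\le\ell$, and pad its items to length $k$. We may assume $\tau\le L^2/(k\ln(1+c))$, so that $\ln N=o(L)$. Since $c'\to c$ and $k\ell'\le\alpha d$, we have $C/2\le(\alpha+o(1))L$. Theorem 3 then gives
$$NC\ge((1-\alpha)^2-o(1))L^2.$$
On the other hand, $NC\le(\tau/\ell'+2)C=\tau k\ln(1+c')+O(L)$. This proves (b), and letting $\alpha\to0$ proves (c). ∎

### 4.4 The Need for Memory

LA moves the cost of adaptivity from the news items to local storage. Some such storage is unavoidable. Say that an algorithm of period 1 has *state size $M$* if each agent keeps a vector in $\mathbb R^M$, updates it by a fixed linear map of this vector, the news and its current value, and reads its item and estimate linearly from it.

**Proposition 2.** *An algorithm with state size $M$, error $\varepsilon\le1/12$ and recovery time $\tau$ satisfies*
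$$1+\frac\tau M\ge\frac{(4\varepsilon)^{-1/M}}{2e\sqrt{1+c'}}.$$

**Proof.** From cycle 0 on, the expected average state of the survivors evolves by a fixed $M\times M$ matrix. So the differences $\Delta_t=S_{t+1}-S_t=2E\bar y(t)-2E\bar y(t+1)$ obey a linear recurrence of order at most $M$. They are bounded, so the roots $\lambda_1,\lambda_2,\dots$ of their minimal polynomial lie in the closed unit disc.

Reduce $z^t$ modulo this polynomial by Newton interpolation. The coefficient of $(z-\lambda_1)\cdots(z-\lambda_j)$ is a sum of $\binom tj$ monomials in the roots, and the coefficients of this product have absolute sum at most $2^j$. By (9), $|\Delta_s|\le4\varepsilon(1+c')^{M/2}$ for $s<M$. Hence
$$|\Delta_t|\le4\varepsilon(1+c')^{M/2}\sum_{j<M}2^j\binom tj.$$
Summing over $t<\tau$ gives
$$\tfrac12\le S_\tau\le2\varepsilon\big(2\sqrt{1+c'}\big)^M\sum_{j=1}^M\binom\tau j\le2\varepsilon\Big(2e\sqrt{1+c'}\,\big(1+\tfrac\tau M\big)\Big)^M.\qquad∎$$

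Thus a fixed cascade of filters of fixed order needs $\varepsilon^{-\Omega(1)}$ cycles in the newscast model, however it is tuned. With the same item length, LA needs $O(\ln^2(1/\varepsilon))$ cycles.

## 5 An Illustrative Example: Adaptive Naive Bayes

As observed in [1], each parameter of a Naive Bayes classifier is a ratio of two means of local counts. Suppose that the model requires $m$ means. We run one stage of LA for each of them, all on the same news. An item then has $m$ numbers, as with BA, whereas SA needs on the order of $m\log(1/\varepsilon)$.

Theorem 2 applies to each coordinate separately. All coordinates use the same nonnegative weights $T$. The ratios being tracked are therefore the exact Naive Bayes parameters of a single weighted data set, made of the records present during the last $N$ cycles.

Suppose the estimates of a numerator and its denominator have root mean square error at most $\eta$, and let $\mu>0$ be the true denominator. By Chebyshev's inequality, with probability at least $1-2/s^2$ a randomly chosen agent has both errors at most $s\eta$. The true ratio lies in $[0,1]$. So if $s\eta\le\mu/2$, this agent's parameter is correct to within $4s\eta/\mu$.

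## 6 Summary and Conclusions

For linear newscast algorithms, the speed of adaptation is governed by the product of item length and counter period. When this product reaches $d=\log_{1+c}(1/\varepsilon^2)$, pipelines and restarts recover in the optimal order $d$. When it falls short by any fixed fraction, the optimal order is $d^2/k$. In particular, without a counter the items of SA cannot be shortened by more than a constant factor while keeping a recovery time of order $d$. If order $d^2$ is acceptable, one number per item suffices, and lattice averaging attains the best possible leading constant.

The results concern the idealized model, with synchronous cycles, uniform sampling and exact arithmetic. We have not tested LA on the underlying epidemic protocol, and its strong amplification may make it sensitive to departures from these assumptions. The lower bounds do not cover nonlinear algorithms, such as those that build their own long counter. We have also not determined the leading constant when $k\ell$ is a positive fraction of $d$.

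## References

1. W. Kowalczyk, M. Jelasity and A. E. Eiben. Towards data mining in large and fully distributed peer-to-peer overlay networks. *Proc. BNAIC*, 2003.
2. M. Jelasity, A. Montresor and O. Babaoglu. Gossip-based aggregation in large dynamic networks. *ACM Transactions on Computer Systems* 23, 2005.
3. O. Kennedy, C. Koch and A. Demers. Dynamic approaches to in-network aggregation. arXiv:0810.3227, 2008.
4. M. Franceschelli and A. Gasparri. Multi-stage discrete time and randomized dynamic average consensus. *Automatica* 99, 2019.
5. E. Sebastián, E. Montijano, C. Sagüés, M. Franceschelli and A. Gasparri. Accelerated multi-stage discrete time dynamic average consensus. *IEEE Control Systems Letters* 7, 2023.
6. S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch and S. Martínez. Tutorial on dynamic average consensus: the problem, its applications, and the algorithms. *IEEE Control Systems Magazine* 39, 2019.
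7. C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Communications on Pure and Applied Mathematics* 56, 2003.
8. A. H. Gray and J. D. Markel. A normalized digital filter structure. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 23, 1975.
9. N. Elia. When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Transactions on Automatic Control* 49, 2004.
10. J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Transactions on Automatic Control* 52, 2007.
11. T. Tao and C. Thiele. Nonlinear Fourier analysis. arXiv:1201.5129, 2012.
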